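# Branch and Trunk Widths Multiply in the Optimization of Deep Operator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Deep Operator Network (DON) is the inner product of a branch net of width $m_f$ and a trunk net of width $m_g$, each with $K$ outputs. The optimization guarantee of Cisneros-Velarde, Shrimali and Banerjee is governed by the smaller width. We ask how the two widths combine in removing spurious valleys from the loss, and show that they multiply. For $N$ samples with distinct inputs and output locations, the loss is free of spurious valleys for all labels and all admissible activations if and only if $N\le\max\{m_f,m_g\}\cdot\min\{K,m_f,m_g\}$, at every depth. When $K\ge\min\{m_f,m_g\}$, we give a necessary and sufficient condition for every sampling design. On sparse designs with equal widths, the critical width is exactly $\lceil\sqrt N\rceil$, whereas a feedforward network needs width $N$. With suitably initialized output layers, gradient descent converges linearly to zero loss at these widths.

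## 1 Introduction

Deep Operator Networks (DONs) learn maps between function spaces (Lu et al., 2021). A branch net reads the input function, a trunk net reads the output location, and the prediction is the inner product of their $K$ outputs. Cisneros-Velarde, Shrimali and Banerjee (2025) showed that gradient descent (GD) reduces the DON loss while two conditions hold. The iterates must stay near initialization, and the squared norm of the average model gradient must exceed a multiple of $m_f^{-1/2}+m_g^{-1/2}$. This guarantee favors width, but it is limited by the narrower net and does not relate the widths to the number of samples.

We therefore ask: **how many samples can a given pair of widths handle before the loss develops traps?** The traps we study are spurious valleys: regions from which no continuous descent path can approach the optimal loss. Their disappearance is a standard measure of the benefit of width. For feedforward networks with $N$ samples, it occurs at width $N$ (Venturi et al., 2019; Li et al., 2022).

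**Our main result is that the corresponding threshold for DONs is**
$$N\le P:=\max\{m_f,m_g\}\cdot\min\{K,m_f,m_g\}.$$
It is exact for every architecture when the samples share neither inputs nor locations. It remains sufficient under substantial sharing. For $K\ge\min\{m_f,m_g\}$, we characterize the valley-free designs completely.

**The challenge in proving sufficiency** is that samples sharing an input or a location also share a feature vector, so counting parameters can give the wrong answer. **The challenge in proving necessity** is that the trap must hold while all layers move. For small $K$, it must also appear when the output layers alone still have enough degrees of freedom for the labels.

**Paper Organization.** Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 state the landscape results, and Section 6 treats GD. Section 7 compares DONs with feedforward networks and Section 8 concludes. Proofs are in the appendices.

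**Notation.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The inner product of matrices is the trace inner product.

## 2 Related Work

**Neural operators.** Besides Cisneros-Velarde et al. (2025), Xu et al. (2024) prove linear convergence for sufficiently wide shallow operator networks. Mukherjee and Roy (2023) give lower bounds on $K$ for fitting noisy data. Fabiani et al. (2025) freeze random branch and trunk features and solve a linear problem. These works do not determine a landscape threshold.

**Landscapes and width.** The closest work is Li et al. (2022). They show that a feedforward network has no suboptimal basins when its last hidden layer has width at least $N$. For every smaller width, they construct a shallow network, with a suitably chosen activation, that has one. We follow them in taking the worst case over activations. The positive argument of perturbing to full rank and then moving one layer along a line appears there and in Nguyen et al. (2019).

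Width of order $\sqrt N$ is known to give a benign regularized landscape for quadratic activations (Du and Lee, 2018). Up to logarithms, it also suffices for interpolation and for training from special initializations in deep networks (Bombari et al., 2022; Madden, 2024). The latter results do not exclude spurious valleys.

**Tensor products.** Our criterion is independence in the tensor matroid. Brakensiek et al. (2024) identify this matroid as the dual of bipartite rigidity (Kalai et al., 2016). They describe its independent sets when one factor has dimension at most three, and when no location is shared. Garamvölgyi et al. (2025) give degree and connectivity conditions for related rigidity matroids. We prove the degree condition we need in Appendix B.

## 3 Learning Deep Operator Networks

We use the model of Cisneros-Velarde et al. (2025), with depth $L\ge2$. The branch net is
$$\alpha_f^{(0)}=u,\qquad \alpha_f^{(l)}=\phi\Big(\tfrac1{\sqrt{m_f}}W_f^{(l)}\alpha_f^{(l-1)}\Big)\ \ (l\in[L-1]),\qquad f=\tfrac1{\sqrt{m_f}}W_f^{(L)}\alpha_f^{(L-1)}\in\mathbb R^K,$$
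with hidden width $m_f$. The trunk net $g$ is defined in the same way, with input $y$ and hidden width $m_g$. The DON is $G_\theta(u)(y)=\langle f(u),g(y)\rangle$, where $\theta$ collects the weights of all layers.

The data consist of discretized inputs $u_1,\dots,u_n$, locations $y_1,\dots,y_p$, a **design** $\Omega\subseteq[n]\times[p]$ in which every index occurs, and labels $z\in\mathbb R^\Omega$. Input $i$ is observed at $q_i$ locations, and location $j$ is used by $s_j$ inputs. Put
$$N=|\Omega|,\qquad q=\max_iq_i,\qquad s=\max_js_j .$$
The loss is
$$\mathcal L(\theta)=\sum_{(i,j)\in\Omega}\omega_{ij}\big(G_\theta(u_i)(y_j)-z_{ij}\big)^2,\qquad\omega_{ij}=\frac1{nq_i}.$$
Our theorems use only that $\omega_{ij}>0$, so the two nets play symmetric roles. **We assume $m_f\ge m_g$ from now on**, and set $b=\min\{K,m_g\}$, so that $P=m_fb$.

The **features** are $x_i=\alpha_f^{(L-1)}(u_i)$ and $v_j=\alpha_g^{(L-1)}(y_j)$. We collect their entries in a vector $\xi$, and define
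$$M=\frac{W_f^{(L)\top}W_g^{(L)}}{\sqrt{m_fm_g}},\qquad T_\xi M=(x_i^\top Mv_j)_{(i,j)\in\Omega}.$$
Then $\mathcal L(\theta)=\ell(\xi,M):=\|T_\xi M-z\|_\omega^2$, where $\|\cdot\|_\omega$ is the weighted Euclidean norm. The matrix $M$ ranges over all $m_f\times m_g$ matrices of rank at most $K$.

**Assumption 1 (Admissible activations).** The function $\phi$ is real analytic on $\mathbb R$, and $\phi(t)=\varrho(t,e^{\nu t})$ for some $\nu\in\mathbb C\setminus\{0\}$ and some rational function $\varrho$ that depends on its second variable.

This covers tanh, sigmoid, SiLU, Mish, sine and all nonconstant trigonometric polynomials.

**Assumption 2 (Data).** Each of the families $(u_i)$ and $(y_j)$ is linearly independent over $\mathbb Q$. If $L\ge3$, either family may instead consist of nonzero, pairwise nonparallel vectors.

The first option holds for almost all data. The second holds for any distinct points, including grid points, once a constant coordinate is appended. Assumption 2 is in force throughout.

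**Definition 1 (Valley-free).** A *spurious valley* is a connected component of a set $\{\theta:\mathcal L(\theta)<c\}$ on which the infimum of $\mathcal L$ exceeds its global infimum. The DON is *valley-free on $\Omega$* if $\mathcal L$ has no spurious valley for any admissible activation and any labels.

## 4 A Criterion for the Absence of Spurious Valleys

**Definition 2 (Independent designs).** The design $\Omega$ is *$(a,a')$-independent* if there are vectors $x_i\in\mathbb R^a$ and $v_j\in\mathbb R^{a'}$ for which the matrices $x_iv_j^\top$, $(i,j)\in\Omega$, are linearly independent.

If some vectors have this property, then almost all do. It can therefore be tested by one rank computation with random vectors.

**Theorem 1 (Landscape criterion).**

(a) *If $\Omega$ is $(m_f,b)$-independent, the DON is valley-free on $\Omega$. Moreover, for every admissible activation and all labels, almost every $\theta$ is joined to a point of zero loss by a segment along which the loss does not increase.*

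(b) *If $K\ge m_g$ and $\Omega$ is not $(m_f,m_g)$-independent, the DON is not valley-free on $\Omega$.*

The proof is in Appendix A. In all our negative results the activation is a 1-Lipschitz trigonometric polynomial, so it also meets the activation assumption of Cisneros-Velarde et al. (2025).

**Remark 1 (Valleys and rigidity).** For $K\ge m_g$, being valley-free depends only on the design and the two widths. Suppose also that $m_f\le n$ and $m_g\le p$. Theorem 1.1(3) of Brakensiek et al. (2024) says that $\Omega$ is $(m_f,m_g)$-independent exactly when its complement spans the bipartite rigidity matroid $\mathcal B_{n,p}(n-m_f,p-m_g)$. Thus the DON is valley-free exactly when the graph of *unobserved* pairs is rigid in this sense.

## 5 The Sample Threshold for DONs

We now express the criterion through the number of samples, and extend necessity to small $K$.

**Theorem 2 (The widths multiply).**

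(a) *Suppose $N\le P$. If $q=s=1$, or if*
$$\frac qb+\frac s{m_f}\le1,\tag{1}$$
*then $\Omega$ is $(m_f,b)$-independent, and the DON is valley-free on $\Omega$.*

(b) *Suppose $N>P$. If $K\ge m_g$, or if $\Omega$ contains $P+1$ samples with pairwise distinct inputs and pairwise distinct locations, then the DON is not valley-free on $\Omega$.*

The two parts are proved in Appendices B and C. Together they show that $N\le P$ is necessary and sufficient in two cases: for every $K$ when $q=s=1$, and for every design satisfying (1) when $K\ge m_g$.

**Corollary 1 (Critical width).** *For every design there is an integer $m^*$ such that a DON with $m_f=m_g=m\le K$ is valley-free exactly when $m\ge m^*$. It satisfies*
$$\max\{\lceil\sqrt N\rceil,q,s\}\le m^*\le\max\{\lceil\sqrt N\rceil,q+s\}.$$

Indeed, $(m,m)$-independence is monotone in $m$, and it forces $N\le m^2$ and $q,s\le m$. The upper bound is Theorem 2(a).

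**Remark 2 (Sharpness of the sharing condition).** Let $m_f=m_g=K=2d-1$ with $d\ge2$, and let $\Omega$ consist of two complete $d\times d$ blocks on disjoint inputs and locations. Then $N=2d^2\le P$, and $q+s$ exceeds the width by only one. If the products within each block are independent, the branch spans of the two blocks share a vector $x\ne0$, and the trunk spans share a vector $v\ne0$. Then $xv^\top$ lies in the span of each block. So $\Omega$ is not independent, and the DON is not valley-free. The dependence for $d=2$ is Example 1.4 of Brakensiek et al. (2024).

**Remark 3 (The threshold is not a dimension count).** For $K<m_g$, the matrices $M$ form a set of dimension $P+K(m_g-K)$. The additional $K(m_g-K)$ dimensions do not delay the first spurious valley, and neither does depth.

## 6 Convergence Analysis for Gradient Descent

Absence of spurious valleys does not by itself give convergence of GD. We now show that the same widths suffice for GD on all layers.

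**Assumption 3 (Initialization).** The hidden weights are independent centered Gaussians, with a positive variance that is constant within each layer. The output layers are $W_f^{(L)}=0$ and $W_g^{(L)}=\tau W_0$, where $W_0$ is a fixed matrix of rank $b$ and $\tau>0$.

Only the output layers are initialized differently from Cisneros-Velarde et al. (2025). Using the initial features, let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of the $N\times N$ matrix
$$H_{(i,j),(i',j')}=\frac{\sqrt{\omega_{ij}\omega_{i'j'}}}{m_fm_g}\,\langle x_i,x_{i'}\rangle\,\langle W_0v_j,W_0v_{j'}\rangle .$$

**Theorem 3 (Linear convergence).** *Consider Assumptions 1–3, and let $\Omega$ be $(m_f,b)$-independent. Almost surely, $\lambda_->0$, and for all labels there is a finite $\tau_0$ with the following property. For $\tau\ge\tau_0$, GD with step size $1/(2\tau^2\lambda_+)$ satisfies, for all $t\ge 0$,*
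$$\mathcal L(\theta_t)\le\Big(1-\frac{\lambda_-}{2\lambda_+}\Big)^{2t}\mathcal L(\theta_0),\qquad\|\theta_t-\theta_0\|\le\frac{4\sqrt{\lambda_+\mathcal L(\theta_0)}}{\tau\lambda_-}.$$

Nothing is assumed about the trajectory. At $N=P$ we have no bound on $\lambda_+/\lambda_-$, but additional width provides one. Condition on the first $L-2$ layers. Let $\Sigma_f=(\mathbb E\,x_{i1}x_{i'1})_{i,i'}$ and $\Sigma_g=(\mathbb E\,v_{j1}v_{j'1})_{j,j'}$ be the second-moment matrices of one neuron in each last hidden layer.

**Proposition 1 (Condition number).** *Suppose that $|\phi|\le1$, all $q_i$ equal $q$, and the eigenvalues of $\Sigma_f$ and $\Sigma_g$ lie in $[\lambda,\Lambda]$ with $\lambda>0$. Let $W_0$ be $I_b$ padded with zeros, and put $\Gamma=\log(5N/\delta)$ for $\delta\in(0,1)$. If*
$$b\ge\frac{8q\Gamma}\lambda,\qquad m_f\ge\frac{192s\Lambda\Gamma}{\lambda^2},\qquad P\ge\frac{64N\Gamma^2}{\lambda^2},$$
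*then $\lambda_+/\lambda_-\le144\Lambda^2/\lambda^2$ with probability at least $1-\delta$.*

Both results are proved in Appendix D.

**Remark 4 (Sine networks).** Let $\phi=\sin$ and $L=2$. For $w\sim\mathcal N(0,\sigma^2I)$,
$$\mathbb E\,\sin(w^\top u)\sin(w^\top u')=\tfrac12\big(e^{-\sigma^2\|u-u'\|^2/2}-e^{-\sigma^2\|u+u'\|^2/2}\big).$$
For large initial variances we may therefore take $\lambda=1/4$ and $\Lambda=1$. With $m_f=m_g=K$ of order $(\sqrt N+q+s)\Gamma$, GD then reaches relative loss $\varepsilon$ in $O(\log(1/\varepsilon))$ steps.

## 7 Comparison between DONs and Feedforward Networks

The same data could be fitted by a scalar feedforward network on the pairs $(u_i,y_j)$. The proof of Theorem 1 applies to it, with $T_\xi$ replaced by its $N\times m$ feature matrix. This gives the threshold $m\ge N$ of Li et al. (2022) at every depth.

| Model of width $m$ | Largest valley-free $N$ when $q=s=1$ |
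|---|---|
| Feedforward network | $m$ |
| DON with $K\le m$ | $Km$ |
| DON with $K\ge m$ | $m^2$ |

For example, the diffusion–reaction design of Cisneros-Velarde et al. (2025) has $5000$ inputs, each observed at $100$ of $10^4$ grid points. Suppose that no grid point is used more than $608$ times (the average is $50$). Corollary 1 then gives $m^*=708$, while the feedforward threshold is $500{,}000$.

## 8 Conclusion

The two widths of a DON multiply in removing spurious valleys, with the smaller one capped by $K$. Three limits of our results remain. The thresholds are worst-case over activations, so a particular activation may tolerate more samples. For $K<m_g$, we have not classified all designs with shared inputs or locations. Finally, Theorem 3 operates in a lazy regime, with an output scale $\tau_0$ that we do not quantify.

## Appendix A. Landscape Analysis for Section 4

### A.1 Sufficiency

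**Lemma A.1 (Features are generic).** *Under Assumptions 1 and 2, a nonzero polynomial $\Psi(\xi)$ is nonzero at the features produced by almost every choice of hidden weights.*

*Proof.* Call $c\in\mathbb R^n$ *free* if its entries are linearly independent over $\mathbb Q$.

*Step 1: for free $c$, the functions $t\mapsto\phi(c_it)$ are algebraically independent over $\mathbb C(t)$.* Distinct monomials in the functions $e^{\nu c_it}$ are exponentials with distinct frequencies, so they are linearly independent over $\mathbb C(t)$. Hence the $e^{\nu c_it}$ are algebraically independent over $\mathbb C(t)$. Since $\varrho$ depends on its second variable, $e^{\nu c_it}$ is algebraic over $\mathbb C(t,\phi(c_it))$. Comparing transcendence degrees proves the claim. In particular, $\phi$ is not a polynomial.

*Step 2: for some weights and some $w$, the vector $(w^\top\alpha_f^{(L-2)}(u_i))_i$ is free.* If $n$ analytic functions on a Euclidean space are linearly independent over $\mathbb Q$, their values form a free vector almost everywhere. This is because each of the countably many rational relations holds only on a null set.

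If the $u_i$ are independent over $\mathbb Q$, apply this to the functions $w\mapsto w^\top u_i$ to obtain a free vector at layer $0$.

If they are nonzero and pairwise nonparallel, apply it to the functions $w\mapsto\phi(w^\top u_i)$ to obtain a free vector at layer $1$. To see that these are linearly independent, suppose $\sum_i\gamma_i\phi(w^\top u_i)\equiv0$ and fix $i$. For each $i'\ne i$, differentiate in a direction orthogonal to $u_{i'}$ but not to $u_i$. This leaves $\gamma_i\phi^{(n-1)}(w^\top u_i)\equiv0$, so $\gamma_i=0$.

Given a free vector $c$ at one layer, a neuron of the next layer can output $(\phi(tc_i))_i$. By Step 1 this is free for almost every $t$. Iterating proves the claim.

*Step 3.* With $c$ from Step 2, neuron $k$ of the last hidden layer can output $(\phi(t_kc_i))_i$ for any $t_k$. By Step 1, no nonzero polynomial vanishes on this curve. We can therefore choose the $t_k$ one at a time so that $\Psi$ remains a nonzero polynomial in the remaining variables. Do the same for the trunk. Thus $\Psi(\xi)$ is an analytic function of the hidden weights that is not identically zero, and its zero set is null. ∎

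**Proof of Theorem 1(a).** Fix $W_g^{(L)}$ of rank $b$. The predictions are linear in $W_f^{(L)}$. As the $v_j$ vary, the vectors $W_g^{(L)}v_j$ range over a $b$-dimensional space. Independence of $\Omega$ therefore says that some $N\times N$ minor of this linear map is a nonzero polynomial in $\xi$. By Lemma A.1, the map is onto for almost all hidden weights. By Fubini's theorem, it is onto for almost every $\theta$.

From such a $\theta$, move $W_f^{(L)}$ linearly to a solution of the interpolation equations. The loss along this segment is $(1-t)^2\mathcal L(\theta)$ for $t\in[0,1]$. Every component of $\{\mathcal L<c\}$ is open, so it contains such a $\theta$, and hence a point of zero loss. ∎

### A.2 Necessity

Write $\zeta$ for the preactivations of the features, so that $\xi_d=\phi(\zeta_d)$ for each coordinate $d$.

**Lemma A.2 (One-sided features).** *Let $\xi^*,\xi'$ be two feature vectors, and let $\sigma_d\in\{\pm1\}$ for each $d$. There is a nonconstant 1-Lipschitz trigonometric polynomial $\phi$ for which both vectors are produced by hidden weights, and the preactivations $\zeta^*$ of $\xi^*$ satisfy*
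$$\sigma_d\big(\phi(t)-\xi_d^*\big)>0\quad\text{for all }t\ne\zeta^*_d\text{ near }\zeta_d^*.\tag{2}$$

*Proof.* By Assumption 2, the inputs are distinct and nonzero, and so are the locations. Choose linear functionals whose values $c_i$ on the inputs and $c_j'$ on the locations are all distinct and nonzero.

Give each last-hidden-layer neuron two multipliers, one for $\xi^*$ and one for $\xi'$. Its intended preactivations are the multiplier times $c_i$ in the branch, or times $c'_j$ in the trunk. For generic multipliers, all these numbers and all the $c_i,c_j'$ are distinct.

By Hermite interpolation on a circle, a real trigonometric polynomial of sufficiently long period can take prescribed values and first two derivatives at these points. Require $\phi(c_i)=c_i$ and $\phi(c'_j)=c'_j$, so that one neuron per layer carries these numbers to the last hidden layer. At the intended preactivations, prescribe the values $\xi^*_d$ and $\xi'_d$, together with $\phi'(\zeta^*_d)=0$ and $\phi''(\zeta^*_d)=\sigma_d$. This gives (2).

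Finally, replace $\phi(t)$ by $\phi(\epsilon t)$ and divide all hidden weights by $\epsilon$. The features are unchanged, and the activation is 1-Lipschitz for small $\epsilon$. ∎

**Lemma A.3 (Barrier).** *Let $\pi$ be a continuous map from parameter space to a closed subset of a Euclidean space. Let $\Phi$ be continuous near $\pi(\theta^*)$ in that subset, with a strict local minimum there. Suppose that $\mathcal L(\theta)\ge\Phi(\pi(\theta))$ whenever $\pi(\theta)$ is near $\pi(\theta^*)$, with equality at $\theta^*$. If $\mathcal L(\theta^*)>\inf\mathcal L$, then $\mathcal L$ has a spurious valley.*

*Proof.* Take a small closed ball around $\pi(\theta^*)$. By compactness, $\Phi\ge c$ on its boundary sphere for some $c>\mathcal L(\theta^*)$. The component of $\{\mathcal L<c\}$ containing $\theta^*$ has a connected image that misses the sphere. That image lies in the ball, so $\mathcal L\ge\mathcal L(\theta^*)$ on the component. ∎

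**Proof of Theorem 1(b).** Here $M$ is unconstrained. Let $r<N$ be the maximal rank of $T_\xi$. Fix $r$ columns that are independent for some $\xi$, and let $U$ be the dense open set on which they are independent. On $U$, the $\omega$-orthogonal projector $\Pi_\xi$ onto the complement of the range of $T_\xi$ is a rational function of $\xi$.

We claim that $\Pi_\xi$ is not constant. Otherwise the range is a fixed subspace $\mathcal E$. Doubling one $x_i$ rescales rows of $T_\xi$, so it preserves $U$. Hence $\mathcal E$ is invariant under doubling the coordinates with input $i$, and therefore under projection onto them. The same holds for each location $j$, so $\mathcal E$ is invariant under projection onto each coordinate $(i,j)$. Some $\xi\in U$ has $x_i\ne0$ and $v_j\ne0$, so this projection is nonzero on $\mathcal E$. Thus $\mathcal E=\mathbb R^\Omega$, which contradicts $r<N$.

By polarization, there are labels $z$ for which the rational function
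$$V(\xi)=\|\Pi_\xi z\|_\omega^2=\min_M\ell(\xi,M),\qquad\xi\in U,$$
is not constant. Let $\mathcal S$ be the set of coordinates on which $V$ depends, and write $V$ as a rational function of $\xi_{\mathcal S}$ alone. Choose $\xi^*\in U$ at which its denominator and all partial derivatives $\partial_dV$, $d\in\mathcal S$, are nonzero. Choose $\xi'\in U$ with $V(\xi')<V(\xi^*)$.

The inequality $\ell(\xi,M)\ge V(\xi_{\mathcal S})$ holds on $U$. By density and continuity, it holds whenever $\xi_{\mathcal S}$ is near $\xi^*_{\mathcal S}$, for all $M$ and all values of the other coordinates.

Apply Lemma A.2 with $\sigma_d=\operatorname{sign}\partial_dV(\xi^*)$ for $d\in\mathcal S$. Let $\theta^*$ have the preactivations $\zeta^*$ and an optimal $M$. The partial derivatives keep their signs near $\xi^*_{\mathcal S}$. By (2) and the mean value theorem, $\Phi(\zeta_{\mathcal S})=V(\phi(\zeta_{\mathcal S}))$ has a strict local minimum at $\zeta^*_{\mathcal S}$. Also $\inf\mathcal L\le V(\xi')<\mathcal L(\theta^*)$. Lemma A.3 with $\pi(\theta)=\zeta_{\mathcal S}$ completes the proof. ∎

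## Appendix B. Analysis below the Threshold

We use the following case of the inequality of Finner (1992). Suppose each event $E_j$ is determined by a subset of a family of independent random variables, and each variable belongs to at most $q$ of these subsets. Then
$$\Pr\Big(\bigcap_jE_j\Big)\le\prod_j\Pr(E_j)^{1/q}.\tag{3}$$
Applying such a bound to the neighborhoods of a bipartite graph is an idea of Kahn (2001) and Galvin and Tetali (2004).

We also use two standard counts over a field $\mathbb F$ with $h$ elements. There are $O(h^{r(a-r)})$ subspaces of dimension $r$ in $\mathbb F^a$, and $O(h^{r(a+b-r)})$ matrices of size $a\times b$ and rank $r$. Implied constants do not depend on $h$.

**Proof of Theorem 2(a).** Put $a=m_f$. By Theorem 1(a), it suffices to prove $(a,b)$-independence. If $q=s=1$, assign distinct pairs of standard basis vectors to the samples.

Now assume (1). Add samples with new inputs and locations until $N=ab$. Enlarge $q$ and $s$ to real upper bounds on the degrees satisfying $s/a+q/b=1$.

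The determinant of the square system
$$x_i^\top Mv_j=0\quad\text{for all }(i,j)\in\Omega\tag{4}$$
in an unknown $a\times b$ matrix $M$ is an integer polynomial in the $x_i,v_j$. It suffices to show that it takes a nonzero value over some prime field $\mathbb F$. Draw the $x_i\in\mathbb F^a$ and $v_j\in\mathbb F^b$ independently and uniformly. For each $1\le r\le\min\{a,b\}$, we show that the probability of a rank-$r$ solution tends to zero as $h\to\infty$.

This claim and the relation $s/a+q/b=1$ are unchanged when we exchange inputs with locations and $(a,s)$ with $(b,q)$. The argument below does not use $a\ge b$. For the given $r$ we may therefore assume
$$s(1-r/a)\le q(1-r/b).\tag{5}$$

*Profiles.* For $M$ of rank $r$, let $k_j$ be the dimension of the span of $\{M^\top x_i:(i,j)\in\Omega\}$. Call $(k_j)$ the profile of $M$. The number of possible profiles is bounded independently of $h$. Fix one, and let $E$ be the event that (4) has a rank-$r$ solution with this profile.

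The profile depends on $M$ only through its column space $A$. Indeed, $k_j$ is the rank of the restrictions to $A$ of the $s_j$ functionals $x_i^\top$. For fixed $A$, these restrictions are independent uniform vectors in an $r$-dimensional space. They have rank $k_j$ with probability $O(h^{-(s_j-k_j)(r-k_j)})$. Each $x_i$ affects at most $q$ locations. By (3), a fixed $A$ has the given profile with probability $O(h^{-D})$, where
$$D=\frac1q\sum_j(s_j-k_j)(r-k_j).$$

*Two union bounds.* Summing over column spaces gives
$$\Pr(E)=O(h^{\gamma_1}),\qquad\gamma_1=r(a-r)-D.$$
Next fix $M$, and condition on vectors $x_i$ that give it this profile. The $v_j$ then satisfy (4) with probability $h^{-\sum_jk_j}$. Summing over rank-$r$ matrices up to scalar multiples gives
$$\Pr(E)=O(h^{\gamma_2}),\qquad\gamma_2=r(a+b-r)-1-D-\sum_jk_j.$$

*One exponent is negative.* Put $\alpha=r/a$ and $\beta=r/b$, so that $s\alpha+q\beta=r$. Define
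$$\mu=\frac q{q\beta+s(1-\alpha)},\qquad\psi(\kappa)=\kappa+\frac\mu q(1-\kappa)(r-s\kappa).$$
By (5), $\mu\ge1$. The quadratic $\psi$ is convex and $\psi'(\alpha)=0$. Hence
$$\psi(\kappa)\ge\psi(\alpha)=\alpha+\mu\beta(1-\alpha)\quad\text{for all }\kappa.$$
Since $0\le k_j\le s_j\le s$,
$$k_j+\frac\mu q(s_j-k_j)(r-k_j)\ge s_j\,\psi(k_j/s_j)\ge s_j\,\psi(\alpha).$$
Summing over $j$ and using $\sum_js_j=ab$ gives
$$\sum_jk_j+\mu D\ge rb+\mu r(a-r).$$
Equivalently, $(\mu-1)\gamma_1+\gamma_2\le-1$. Thus $\min\{\gamma_1,\gamma_2\}\le-1/\mu$, and $\Pr(E)\to0$. Summing over ranks and profiles completes the proof. ∎

## Appendix C. Analysis above the Threshold

**Proof of Theorem 2(b).** If $K\ge m_g$, then $N>m_fm_g$, so $\Omega$ is not independent and Theorem 1(b) applies. Assume $K<m_g$, so that $P=m_fK$.

*Step 1: features and labels.* Split $[m_f]$ into
$$\mathcal I_1=[K],\qquad\mathcal I_2=\{K+1,\dots,m_g\},\qquad\mathcal I_3=\{m_g+1,\dots,m_f\}.$$
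Let $e_l$ denote standard basis vectors, and let $\mathbf 1_1,\mathbf 1_2$ be the indicator vectors of $\mathcal I_1,\mathcal I_2$. Assign features and coefficients $\rho$ to the $m_fK+1$ samples with distinct inputs and locations as follows. Here $k$ ranges over $\mathcal I_1$, and $\epsilon>0$.

| Type | Range | $x$ | $v$ | $\rho$ |
|---|---|---|---|---|
| 1 | $l\in\mathcal I_1$ | $e_l$ | $e_k$ | $\epsilon\,(1+(m_g-K)\delta_{lk})$ |
| 2 | $l\in\mathcal I_2$ | $e_k+e_l$ | $e_k-e_l$ | $-\epsilon$ |
| 3 | $l\in\mathcal I_3$ | $e_1+e_l$ | $e_k$ | $0$ |
| 4 | one sample | $\mathbf 1_1-\mathbf 1_2$ | $\mathbf 1_1+\mathbf 1_2$ | $-\epsilon$ |

Give all other inputs and locations the feature $e_1$, and all other samples the coefficient $0$.

Consider $S=\sum_\Omega\rho_{ij}x_iv_j^\top$. Types 2 and 4 cancel each other in the off-diagonal blocks, and type 1 cancels their $\mathcal I_1\times\mathcal I_1$ block. So $S$ vanishes outside the $\mathcal I_2\times\mathcal I_2$ block, where it equals $\epsilon Q$ with $Q=KI+\mathbf 1\mathbf 1^\top\succ0$.

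Let $M_0$ be $I_K$ padded with zeros. Note that $M_0v_j\ne0$ and $M_0^\top x_i\ne0$ for all $i,j$. Define labels by $z_{ij}=x_i^\top M_0v_j-\rho_{ij}/\omega_{ij}$. Then
$$\ell(\xi,M)-\ell(\xi,M_0)=\|T_\xi(M-M_0)\|_\omega^2+2\langle S,M-M_0\rangle.\tag{6}$$

*Step 2: $M_0$ is a strict local minimum.* Every matrix of rank at most $K$ near $M_0$ has the form
$$M=\begin{pmatrix}I+A&B\\C&C(I+A)^{-1}B\end{pmatrix},\quad\text{with}\quad\Delta=\begin{pmatrix}A&B\\C&0\end{pmatrix}\text{ small}.$$
Let $C_2$ consist of the rows of $C$ indexed by $\mathcal I_2$. The right side of (6) is
$$\|T_\xi\Delta\|_\omega^2+2\epsilon\langle Q,C_2B\rangle+O(\|\Delta\|^3).\tag{7}$$

Suppose $T_\xi\Delta=0$. Type 1 gives $A=0$, type 3 then shows that the rows of $C$ in $\mathcal I_3$ vanish, and type 2 gives $C_2=B^\top$. Thus $\langle Q,C_2B\rangle=\operatorname{tr}(BQB^\top)>0$ unless $\Delta=0$.

The features do not depend on $\epsilon$. By compactness of the unit sphere, the quadratic form in (7) is therefore positive definite for small $\epsilon$. Fix such an $\epsilon$.

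*Step 3: all feature derivatives can be made nonzero.* With the labels held fixed, the gradients at $(\xi,M_0)$ are
$$\nabla_{x_i}\ell=2\sum_{j:(i,j)\in\Omega}\rho_{ij}M_0v_j,\qquad\nabla_{v_j}\ell=2\sum_{i:(i,j)\in\Omega}\rho_{ij}M_0^\top x_i.\tag{8}$$
They are nonzero at the inputs and locations of types 1, 2 and 4. At every other input or location, all incident coefficients are zero.

Choose $\hat\rho$, supported where $\rho=0$, such that the sums (8) formed with $\hat\rho$ are nonzero at all those other inputs and locations. A generic choice works, since each sum is a nonzero linear function of $\hat\rho$. Replace $\rho$ by $\rho+\eta\hat\rho$.

The vectors $v$ of types 1 and 2 span $\mathbb R^{m_g}$ and have nonzero coefficients. We can therefore restore the original $S$ exactly by changing the corresponding vectors $x$ by $O(\eta)$. Redefine the labels by the same formula, so that (6) still holds.

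For small $\eta>0$, the form in (7) remains positive definite, and the nonzero gradients remain nonzero. Each of the other gradients equals $\eta$ times a nonzero vector, up to $O(\eta^2)$. So all vectors in (8) are nonzero.

Finally, rotate all branch features by one rotation and all trunk features by another, and transform $M_0$ so that the predictions are unchanged. The gradients rotate accordingly. For generic rotations, every coordinate of every gradient is nonzero. Call the resulting point $(\xi^*,M^*)$.

*Step 4: the valley.* Choose $\xi'$ with $\ell(\xi',M^*)<\ell(\xi^*,M^*)$. Apply Lemma A.2 with $\sigma_d=\operatorname{sign}\partial_d\ell(\xi^*,M^*)$. These signs persist near $(\xi^*,M^*)$. By (2), the mean value theorem and Step 2, every $(\zeta,M)$ near $(\zeta^*,M^*)$ with $\operatorname{rank}M\le K$ satisfies
$$\ell(\phi(\zeta),M)\ge\ell(\xi^*,M)\ge\ell(\xi^*,M^*).$$
The first inequality is strict if $\zeta\ne\zeta^*$, and the second is strict if $M\ne M^*$. The DON attains both $(\xi^*,M^*)$ and $(\xi',M^*)$. Lemma A.3 with $\pi(\theta)=(\zeta,M)$ gives a spurious valley. ∎

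## Appendix D. Convergence Analysis for Section 6

The next proof is a lazy training argument in the manner of Chizat et al. (2019). Starting with one layer at zero and another large also appears in Chatterjee (2022).

**Proof of Theorem 3.** Write $\theta=\theta_0+\vartheta/\tau$, and split $\vartheta=(\vartheta_h,\vartheta_f,\vartheta_g)$ into hidden, branch-output and trunk-output weights. The weighted predictions are
$$F_\tau(\vartheta)_{ij}=\sqrt{\frac{\omega_{ij}}{m_fm_g}}\,\Big\langle\vartheta_f\,x_i\big(\theta_{0,h}+\tfrac{\vartheta_h}\tau\big),\ \big(W_0+\tfrac{\vartheta_g}{\tau^2}\big)\,v_j\big(\theta_{0,h}+\tfrac{\vartheta_h}\tau\big)\Big\rangle .$$
As $\tau\to\infty$, these maps and their derivatives converge uniformly on bounded sets to a linear map $J$ and its derivative, where $JJ^\top=H$. The proof of Theorem 1(a) shows that $J$ is almost surely onto, so $\lambda_->0$.

The initial loss $\|z\|_\omega^2$ does not depend on $\tau$. Let $\mathcal B$ be the closed ball about $0$ of radius $4\sqrt{\lambda_+\mathcal L(\theta_0)}/\lambda_-$. For all large $\tau$ and all $\vartheta,\vartheta'\in\mathcal B$,
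$$\|DF_\tau(\vartheta)\|\le2\sqrt{\lambda_+},\qquad\|DF_\tau(\vartheta')DF_\tau(\vartheta)^\top-H\|\le\lambda_-/2.$$
Let $r_t$ be the weighted residual, so that $\mathcal L(\theta_t)=\|r_t\|^2$. The GD update becomes
$$\vartheta_{t+1}=\vartheta_t-\lambda_+^{-1}DF_\tau(\vartheta_t)^\top r_t.$$

Put $\gamma=1-\lambda_-/(2\lambda_+)$. Suppose that $\vartheta_k\in\mathcal B$ and $\|r_k\|\le\gamma^k\|r_0\|$ for all $k\le t$. Then
$$\|\vartheta_{t+1}\|\le\frac2{\sqrt{\lambda_+}}\sum_{k\le t}\|r_k\|\le\frac{4\sqrt{\lambda_+}\,\|r_0\|}{\lambda_-},$$
so $\vartheta_{t+1}\in\mathcal B$. Let $\bar J$ be the average of $DF_\tau$ along this step. Then
$$r_{t+1}=\big(I-\lambda_+^{-1}\bar J\,DF_\tau(\vartheta_t)^\top\big)r_t,$$
and the matrix in parentheses has norm at most $\gamma$. Induction proves both bounds. ∎

We next use the matrix Chernoff bounds (Tropp, 2012), as Oymak and Soltanolkotabi (2020) do for shallow networks. Let $Z$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, and let the eigenvalues of $\mathbb EZ$ lie in $[\mu_-,\mu_+]$. Then
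$$\Pr\big(\lambda_{\min}(Z)\le\mu_-/2\big)\le d\,e^{-\mu_-/(8B)},\qquad\Pr\big(\|Z\|\ge w\big)\le d\,2^{-w/B}\quad(w\ge6\mu_+).$$

**Proof of Proposition 1.** Define the $N\times N$ matrix
$$C_{(i,j),(i',j')}=\frac1b\sum_{l\le b}v_{jl}v_{j'l}.$$
Its diagonal block for one input is a sum of $b$ independent matrices of norm at most $q/b$, and the mean of this block is a principal submatrix of $\Sigma_g$. With probability at least $1-2Ne^{-\Gamma}$, all these blocks have eigenvalues in $[\lambda/2,6\Lambda]$.

The summands of $C$ itself have norm at most $N/b$, and $\|\mathbb EC\|\le s\Lambda$. With probability at least $1-Ne^{-\Gamma}$,
$$\|C\|\le6s\Lambda+\frac{2N\Gamma}b\le\frac{m_f\lambda^2}{16\Gamma}.$$

Condition on a trunk satisfying both events. The matrix $H$ is a positive multiple of
$$Z=\frac1{m_f}\sum_{k=1}^{m_f}D_kCD_k,\qquad D_k=\operatorname{diag}(x_{ik})_{(i,j)\in\Omega}.$$
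The summands are independent and have norm at most $\lambda^2/(16\Gamma)$. The entries of $\mathbb EZ$ are $(\Sigma_f)_{ii'}C_{(i,j),(i',j')}$. By the Schur product theorem, $\mathbb EZ$ lies between $\lambda$ and $\Lambda$ times the block-diagonal part of $C$. Its eigenvalues therefore lie in $[\lambda^2/2,6\Lambda^2]$.

With probability at least $1-2Ne^{-\Gamma}$, the eigenvalues of $Z$ then lie in $[\lambda^2/4,36\Lambda^2]$. The failure probabilities sum to $5Ne^{-\Gamma}=\delta$. ∎
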